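# A Linear Term Makes Symmetric Matrix Factorization Hard: Limits of Exact and Cubic Regularized ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Symmetric matrix factorization is a standard non-convex problem whose local minima are all global. It is also the test problem of Cubic Regularized ADMM (CR-ADMM), which replaces the exact $x$-step of ADMM by a cubic step. We prove that this problem becomes intractable after adding a linear term or a proximal term $\frac{\beta}{2}\|X-V\|_F^2$, when the rank $k$ is part of the input. Normalize the $n\times n$ data matrix by $\|Z\|\le 1$ and fix any rational $\beta\in[0,2)$. Global minimization is then strongly NP-hard, and finding an $\varepsilon$-second-order stationary point with $\varepsilon$ given in binary is PLS-complete. Both results hold for a diagonal, well-conditioned $Z$ of rank exactly $k=n/2$, a small linear term, and objectives whose saddle points are all strict. Global minimization is also NP-hard for $k=n-1$. These ranges are sharp, because the problem is convex for $\beta\ge2$ and has an exact convex reformulation for $k\ge n$. Under standard complexity assumptions, the exact $x$-step therefore has no polynomial-time implementation for any penalty below the convexity threshold. Moreover, the guarantee of CR-ADMM cannot be upgraded to a global minimum in polynomial time, or to a running time polynomial in the input size and $\log(1/\varepsilon)$.**

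## I. Introduction

Algorithms that escape saddle points are usually motivated by problems in which every local minimum is global. The simplest such problem is symmetric matrix factorization,

$$f(X)=\tfrac12\|XX^T-Z\|_F^2,\qquad X\in\mathbb R^{n\times k}.$$

An eigendecomposition solves it [2], and its landscape is benign [3], [4]. Shi and Eryilmaz [1] proposed CR-ADMM for minimizing $f+g$, where $g$ is convex and $L_g$-smooth, and tested it on this loss. Their guarantee is convergence to a local minimum, with residuals $O(1/T^{1/3})$ after $T$ iterations. It requires every saddle point to have curvature below $-\zeta$ and the penalty parameter to satisfy $2L_g<\beta<\zeta$.

This paper studies the problem

$$\min_{X\in\mathbb R^{n\times k}} h(X):=\tfrac12\|XX^T-Z\|_F^2+\tfrac\beta2\|X\|_F^2-\langle C,X\rangle. \tag{1}$$

It arises from two natural attempts to improve on [1].

The first is to minimize the augmented Lagrangian in $X$ exactly, as classical ADMM does, instead of taking one cubic step. With split variable $Y$ and multiplier $\gamma$, that subproblem is (1) with $C=\beta Y-\gamma$. Since $f$ has a closed-form minimizer, one might expect its proximal operator to be easy as well.

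The second is to ask for a global minimum or a linear rate when the regularizer is very simple. The most favorable case for the condition $2L_g<\zeta$ is a linear $g$, for which $L_g=0$. This is (1) with $\beta=0$.

We show that both attempts fail in the worst case. Our contributions are as follows, for $\|Z\|\le1$ and any fixed rational $\beta\in[0,2)$.

- In Section IV we prove that (1) is strongly NP-hard, and that finding an $\varepsilon$-second-order stationary point is PLS-complete for $\varepsilon$ in binary. Locating some local minimizer to a small constant entrywise accuracy is already PLS-hard. The instances are constructed in Section III. They have $n=2k$, $\operatorname{rank}Z=k$, and only strict saddle points.
- In Section V we show that (1) is NP-hard for $k=n-1$, whereas it reduces to convex optimization for $k\ge n$ or $\beta\ge2$.
- In Section VI we derive the consequences for exact ADMM and CR-ADMM.

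The rank grows in all our hard instances. The results concern the regularizer in (1), not the Huber regularizer used in the experiments of [1].

### A. Related Works

For $C=0$, the ridge term in (1) only shifts the spectrum of $Z$. Benign landscapes are known for this problem and for related ridge-regularized factorizations [3], [4], [5]. For $k=1$, problem (1) is a quadratic plus a multiple of $\|x\|^4$, and its global minimizers are characterized through a scalar equation [6].

Known hardness results for factorization change the loss or add constraints. Examples are weights or missing entries [7] and nonnegativity [8]. We keep the Frobenius loss, observe all of $Z$, and impose no constraint. To our knowledge, the complexity of (1) was not known.

For local solutions, finding approximate second-order stationary points of general smooth functions is PLS-complete [9]. Computing KKT points of box-constrained quadratic programs is CLS-complete [10]. Those reductions are free to design the non-convex function. In (1) the non-convex part is a diagonal factorization loss, and the combinatorial weights enter only through the linear term.

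Our proof passes through a weighted orthogonal Procrustes objective [11]. Quadratic optimization over matrices with orthonormal columns is NP-hard in general [12], but we need a much more restricted quadratic form. We use Brockett's sorting function [13] to confine the variables. Creating interactions at second order of a small perturbation is the idea of the perturbation gadgets in Hamiltonian complexity [14]. Section V uses a Coulson-type integral for the nuclear norm and the classical interlacing construction for modified eigenvalue problems [15].

## II. Preliminaries

### A. Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $O(k)$ is the orthogonal group. Inputs are rational and written in binary.

Throughout, we fix rationals $\beta\in[0,2)$ and $\lambda_0\in(\beta/2,1)$, and put $\sigma_0=\sqrt{\lambda_0-\beta/2}$. Each construction has a size parameter $\Theta\ge2$. We write $O^*(t)$ for a quantity of norm at most $\Theta^a t$, where $a$ depends only on $\beta$ and $\lambda_0$. The phrase "$\tau$ is small" means $\tau\le\Theta^{-a}$ for a sufficiently large constant $a$ of this kind.

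### B. Definitions

**Definition 1.** *$X$ is an $\varepsilon$-second-order stationary point ($\varepsilon$-SOSP) of $h$ if $\|\nabla h(X)\|_F\le\varepsilon$ and $\nabla^2h(X)\succeq-\varepsilon I$.*

**Definition 2.** *$h$ is $\zeta$-strict saddle if every stationary point that is not a local minimum satisfies $\lambda_{\min}(\nabla^2h)<-\zeta$.*

**Definition 3.** *Let $c_{ij}=c_{ji}$ be nonnegative integers for $1\le i,j\le N$, with $c_{ii}=0$. Put $E(x)=\sum_{i<j}c_{ij}x_ix_j$. A vector $z\in\{\pm1\}^N$ is stable if $z_i\sum_jc_{ij}z_j\le0$ for all $i$.*

Minimizing $E$ over sign vectors is Max-Cut, which is NP-hard for weights in $\{0,1\}$ [16]. Finding a stable vector is Local-Max-Cut, which is PLS-complete for weights in binary [17]. Here PLS is the class of local search problems with a polynomial-time improvement step [18].

## III. Problem Setup and Construction

We first describe a family of instances that simulates optimization over $O(k)$. Let $\Lambda$ be a symmetric $k\times k$ matrix with spectrum in $[\lambda_0,1]$, and set

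$$\Sigma=(\Lambda-\tfrac\beta2I)^{1/2},\qquad W=\Lambda^{-1}.$$

Take $J\in\mathbb R^{m\times k}$ with $m\le k$, a matrix $\Gamma\in\mathbb R^{k\times k}$, and a small $\tau>0$. Let $\Theta$ bound $k$, $\|J\|_F$ and $\|\Gamma\|_F$. With $n=k+m$, define

$$Z=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}\tau^4\Sigma^{-1}\Gamma\\2\tau^2J\end{pmatrix},\qquad X=\begin{pmatrix}A\\B\end{pmatrix}. \tag{2}$$

Put $M=J^TJ$ and $K=A^TA+\frac\beta2I$. When $K$ is invertible, put $\tilde B=B-\tau^2JK^{-1}$. Expanding (1) and completing the square in $B$ gives

$$\begin{aligned}h(X)={}&h_0+\tfrac12\|AA^T-\Sigma^2\|_F^2+\operatorname{tr}(\tilde BK\tilde B^T)\\&-\tau^4\operatorname{tr}(MK^{-1})-\tau^4\langle\Sigma^{-1}\Gamma,A\rangle+\tfrac12\|BB^T\|_F^2,\end{aligned} \tag{3}$$

where $h_0=\frac\beta2\operatorname{tr}\Sigma^2+k\beta^2/8$. The first line is minimized at $A=\Sigma Q$ and $\tilde B=0$, for any $Q\in O(k)$. At these points the two terms of order $\tau^4$ sum to $-\tau^4\Phi(Q)$, where

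$$\Phi(Q)=\operatorname{tr}(MQ^TWQ)+\langle\Gamma,Q\rangle. \tag{4}$$

Next we encode a weighted graph. Double every weight, and attach to every vertex a new pendant vertex by an edge of weight one. A stable vector of the new graph restricts to a stable vector of the old one. The new minimum of $E$ is twice the old minimum, minus the old number of vertices. We may therefore impose the following.

**Assumption 1.** *Every weighted degree $\sum_jc_{ij}$ is odd.*

Let $H=\sum_{i,j}c_{ij}$, so that $H\ge N$. Fix rationals $\sigma_0\le\sigma_-<\sigma_+\le\sqrt{1-\beta/2}$.

**Construction 1.** Set $k=m=2N$, and divide $k\times k$ matrices into $2\times2$ blocks indexed by $1,\dots,N$.

1. Put $\sigma_i=\sigma_+-(\sigma_+-\sigma_-)i/N$ and $w_i=1/(\sigma_i^2+\beta/2)$.
2. Put $\Sigma=\operatorname{diag}(\sigma_iI_2)$ and $J=\operatorname{diag}(iI_2)$. Thus $W=\operatorname{diag}(w_iI_2)$ and $M=\operatorname{diag}(i^2I_2)$.
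3. For $i<j$, put $\Delta_{ij}=(w_j-w_i)(j^2-i^2)$.
4. Define $\hat\Gamma$ by $\hat\Gamma_{ii}=0$ and, for $i<j$, by $\hat\Gamma_{ij}=c_{ij}e_1e_1^T$ and $\hat\Gamma_{ji}=2\Delta_{ij}e_1e_1^T$.
5. Let $\Theta$ be an integer, polynomial in $H$, that bounds $k$, $H$, $\|J\|_F$ and $\|\hat\Gamma\|_F$. Take $\tau=\Theta^{-a}$ for a large integer constant $a$, and use (2) with $\Gamma=\tau\hat\Gamma$.

The $w_i$ increase with gaps $\Omega(1/N)$, so $\Delta_{ij}=\Omega(1/N)$. All entries of $Z$ and $C$ are ratios of integers bounded by a polynomial in $H$.

The first term of (4) will force $Q$ to be almost block diagonal, which leaves one angle $\theta_i$ per block. The second term will create the interactions $c_{ij}\cos\theta_i\cos\theta_j$.

## IV. Hardness Analysis

We state the main result first. Its proof reduces $h$ successively to a function on $O(k)$, a function on a torus, and a function of signs.

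**Theorem 1.** *Fix rationals $\beta\in[0,2)$ and $\lambda_0\in(\beta/2,1)$. Restrict (1) to instances with $n=2k$, with $Z$ diagonal of rank $k$ and nonzero entries in $[\lambda_0,1]$, and with $\|C\|_F\le1/n$.*

*(a) For some constant $c$, approximating $\min h$ within $n^{-c}$ is NP-hard. This holds even when all input entries are ratios of integers bounded by $n^c$.*

*(b) Finding an $\varepsilon$-SOSP, with $\varepsilon$ given in binary, is PLS-complete. It is also PLS-hard to find a matrix within entrywise distance $\sigma_0/2$ of some local minimizer.*

*(c) These hardness results hold under the promise that $h$ is $\zeta$-strict saddle and that every local minimum has a positive definite Hessian. One can take $\zeta\ge n^{-c}$ in (a) and $\zeta=\varepsilon$ in (b).*

**Remark 1.** *Since $\lambda_0$ can be any rational in $(\beta/2,1)$, the matrix $Z$ can be arbitrarily close to an orthogonal projector. In (b), the weights and $1/\varepsilon$ may be exponentially large. Part (b) is therefore consistent with rates polynomial in $1/\varepsilon$.*

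We need four lemmas. The first applies to every instance of the form (2).

**Lemma 1.** *Let $\tau$ be small.*

*(i) At every $\tau^7$-SOSP, $A$ is invertible, and its polar decomposition $A=PQ$ satisfies*

$$P-\Sigma=O^*(\tau^4),\qquad B=O^*(\tau^2),\qquad \tilde B=O^*(\tau^6).$$

*(ii) $\min h=h_0-\tau^4\max_{Q\in O(k)}\Phi(Q)+O^*(\tau^8)$.*

*Proof.* The gradient has blocks

$$\nabla_Ah=2(AA^T-\Sigma^2)A+2AB^TB-\tau^4\Sigma^{-1}\Gamma, \tag{5}$$

$$\nabla_Bh=2B(K+B^TB)-2\tau^2J. \tag{6}$$

We have

$$\langle\nabla h,X\rangle\ge\tfrac2k\|X\|_F^4-2\|X\|_F^2-\|C\|_F\|X\|_F,$$

so $X=O^*(1)$. Pairing (6) with $B$ gives $\frac2k\|B\|_F^3\le2\tau^2\|J\|_F+\tau^7$. Hence $B=O^*(\tau^{2/3})$.

Let $s$ be the smallest singular value of $A$, with unit singular vectors satisfying $Av=su$ and $A^Tu=sv$. The second derivative of $h$ along $A+r\,uv^T$, with $B$ fixed, is

$$6s^2-2u^T\Sigma^2u+2\|Bv\|^2.$$

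It is at least $-\tau^7$. Therefore $s\ge\sigma_0/2$ and $K\succeq\sigma_0^2I/4$.

Now (6) gives $B=O^*(\tau^2)$, and then

$$\tilde B=(\tfrac12\nabla_Bh-BB^TB)K^{-1}=O^*(\tau^6).$$

Equation (5) gives $P^2-\Sigma^2=O^*(\tau^4)$. The matrix square root is Lipschitz on matrices bounded below by $\sigma_0^2I/4$, which proves (i).

The function $h$ is coercive, so it has a global minimizer, and (i) applies there. Substituting into (3) gives the lower bound in (ii). The upper bound follows by taking $A=\Sigma Q$ and $\tilde B=0$. □

For the rest of this section we use Construction 1.

**Lemma 2.** *At every $\tau^7$-SOSP, the blocks of $Q$ satisfy $Q_{ij}=O^*(\tau)$ for $i\ne j$.*

*Proof.* Let $S$ be skew-symmetric with $\|S\|\le1$, and let $R(r)=e^{rS}$. Consider the curve

$$A(r)=AR(r),\qquad B(r)=\tilde BR(r)+\tau^2JR(r)^TK^{-1}R(r).$$

It passes through $X$ at $r=0$, and its first two derivatives are $O^*(1)$. The first line of (3) is constant along it.

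Put $G=Q^TWQ$ and $\varphi(r)=\operatorname{tr}(MR(r)^TGR(r))$. By Lemma 1 and $\Gamma=\tau\hat\Gamma$, the second line of (3) equals $-\tau^4\varphi(r)+O^*(\tau^5)$. The same error bound holds for two derivatives in $r$. The SOSP conditions thus imply

$$|\varphi'(0)|\le O^*(\tau),\qquad \varphi''(0)\le O^*(\tau). \tag{7}$$

We have $\varphi'(0)=\operatorname{tr}((MG-GM)S)$, and $MG-GM$ is skew-symmetric. Hence $MG-GM=O^*(\tau)$. It follows that $G$ is within $O^*(\tau)$ of its block-diagonal part $G_0$.

Take unit eigenvectors of $G_0$ supported in blocks $i<j$, with eigenvalues $\eta$ and $\eta'$. Let $R(r)$ be the rotation by angle $r$ in their plane. Then

$$\varphi''(0)=-2(j^2-i^2)(\eta'-\eta)+O^*(\tau),$$

so (7) gives $\eta'\ge\eta-O^*(\tau)$.

By Weyl's inequality, the sorted eigenvalues of $G_0$ are within $O^*(\tau)$ of $w_1,w_1,\dots,w_N,w_N$. The gaps between the $w_i$ are much larger than this error. The ordering just proved therefore forces both eigenvalues in block $i$ to be $w_i+O^*(\tau)$.

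Thus $G-W=O^*(\tau)$, and $WQ-QW=Q(G-W)=O^*(\tau)$. The $(i,j)$ block of the left side is $(w_i-w_j)Q_{ij}$, which proves the claim. □

We now introduce rescaled coordinates. Fix a determinant $\pm1$ for each block. Let $D_i\in O(2)$ have that determinant and first column $(\cos\theta_i,\sin\theta_i)^T$, and put $D=\operatorname{diag}(D_i)$. For $i<j$, define

$$T_{ij}=\hat\Gamma_{ij}D_j^T-D_i\hat\Gamma_{ji}^T.$$

The coordinates are $\xi=(Y,B',\Xi,\theta)$. Here $Y$ is a symmetric $k\times k$ matrix, $B'\in\mathbb R^{k\times k}$, and $\Xi=(\Xi_{ij})_{i<j}$ consists of $2\times2$ matrices. Define a skew-symmetric $\Omega$ with zero diagonal blocks, and then a point $X=\chi(\xi)$, by

$$\begin{gathered}\Omega_{ij}=\tau\Big(\Xi_{ij}+\frac{T_{ij}}{2\Delta_{ij}}\Big)\quad(i<j),\qquad Q=\big(\Omega+(I+\Omega^2)^{1/2}\big)D,\\ A=(\Sigma+\tau^3Y)Q,\qquad B=\tau^2JK^{-1}+\tau^3B'Q.\end{gathered} \tag{8}$$

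The matrix $Q$ is orthogonal. The number of coordinates is

$$k(k+1)/2+k^2+2N(N-1)+N=2k^2=nk.$$

Finally, put

$$h_1=h_0-\tau^4\operatorname{tr}(MW)-\tau^6\sum_{i<j}\frac{c_{ij}^2+4\Delta_{ij}^2}{4\Delta_{ij}},\qquad \psi=\frac{h\circ\chi-h_1}{\tau^6}.$$

**Lemma 3.** *Every $\tau^7$-SOSP equals $\chi(\xi)$ for some choice of determinants and some $\xi$ with $(Y,B',\Xi)=O^*(1)$. On such a region, the first two derivatives of $\chi$ are $O^*(1)$. Moreover,*

$$\psi(\xi)=q(Y,B',\Xi)+E(\cos\theta)+O^*(\tau) \tag{9}$$

*in value, gradient and Hessian, where*

$$q=\tfrac12\|\Sigma Y+Y\Sigma\|_F^2+\operatorname{tr}(B'\Lambda B'^T)+\sum_{i<j}\Delta_{ij}\|\Xi_{ij}\|_F^2.$$

*Proof.* At a $\tau^7$-SOSP, write the polar decompositions $Q_{ii}=P_iD_i$. By Lemma 2, $QD^T=I+O^*(\tau)$, and the diagonal blocks $P_i$ of $QD^T$ are symmetric. Its skew-symmetric part $\Omega$ is therefore $O^*(\tau)$ and has zero diagonal blocks.

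The symmetric part of $QD^T$ is positive definite. By orthogonality it equals $(I+\Omega^2)^{1/2}$. Together with Lemma 1, this gives (8) with $(Y,B',\Xi)=O^*(1)$.

Fix the polynomial bound on these coordinates before choosing $\tau$. For small $|\tau|$, we have $\|\Omega\|\le1/2$ and $\Sigma+\tau^3Y\succeq\sigma_0I/2$. The maps $\chi$ and $h\circ\chi$ are built from matrix products, sines, cosines, and inverses and square roots of matrices bounded away from singularity. Their derivatives of any fixed order in $(\tau,\xi)$ are thus $O^*(1)$. By Taylor's theorem in $\tau$, it suffices to compute $h\circ\chi$ through order $\tau^6$.

The two nonconstant terms in the first line of (3) contribute

$$\tau^6\big(\tfrac12\|\Sigma Y+Y\Sigma\|_F^2+\operatorname{tr}(B'\Lambda B'^T)\big)+O^*(\tau^9).$$

The last term of (3) is $O^*(\tau^8)$. The remaining two terms equal $-\tau^4\Phi(Q)+O^*(\tau^7)$.

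Now $Q=(I+\Omega+\frac12\Omega^2+O^*(\tau^4))D$, and $D$ commutes with $M$. Also $\langle\hat\Gamma,D\rangle=0$. Expanding gives

$$\operatorname{tr}(MQ^TWQ)=\operatorname{tr}(MW)-\sum_{i<j}\Delta_{ij}\|\Omega_{ij}\|_F^2+O^*(\tau^3),$$

$$\langle\tau\hat\Gamma,Q\rangle=\tau\sum_{i<j}\langle T_{ij},\Omega_{ij}\rangle+O^*(\tau^3).$$

By the definition of $\Omega$,

$$\Delta_{ij}\|\Omega_{ij}\|_F^2-\tau\langle T_{ij},\Omega_{ij}\rangle=\tau^2\Big(\Delta_{ij}\|\Xi_{ij}\|_F^2-\frac{\|T_{ij}\|_F^2}{4\Delta_{ij}}\Big).$$

Finally, $T_{ij}=c_{ij}e_1(D_je_1)^T-2\Delta_{ij}(D_ie_1)e_1^T$. For either choice of determinants,

$$\|T_{ij}\|_F^2=c_{ij}^2+4\Delta_{ij}^2-4\Delta_{ij}c_{ij}\cos\theta_i\cos\theta_j.$$

Summing these contributions proves (9). □

**Lemma 4.** *Let $\theta$ be a $\delta$-SOSP of $E(\cos\theta)$, with $\delta\le10^{-4}H^{-5}$. Then $|\cos\theta_i|\ge0.99$ for every $i$, and $z=\operatorname{sign}(\cos\theta)$ is stable. Moreover, $|E(\cos\theta)-E(z)|\le0.01$, and the Hessian at $\theta$ is at least $I/2$.*

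*Proof.* Write $x_i=\cos\theta_i$, $s_i=\sin\theta_i$ and $b_i=\sum_jc_{ij}x_j$. The gradient has entries $-s_ib_i$. The Hessian has diagonal entries $-x_ib_i$ and off-diagonal entries $c_{ij}s_is_j$.

Put $r=1/(10H)$, and suppose that $|s_i|>r$ for some $i$. Then $|b_i|\le\delta/r$. For every neighbor $j$ of $i$, the corresponding $2\times2$ minor of the Hessian plus $\delta I$ gives

$$c_{ij}^2s_i^2s_j^2\le(\delta+|b_i|)(\delta+|b_j|)\le4\delta H/r.$$

Since $c_{ij}\ge1$, we get $1-|x_j|\le s_j^2\le4\delta H/r^3$. It follows that

$$\Big|\sum_jc_{ij}\operatorname{sign}(x_j)\Big|\le\frac\delta r+\frac{4\delta H^2}{r^3}<1.$$

The sum is odd by Assumption 1, a contradiction. Hence $|s_i|\le r$ and $|x_i-z_i|\le r^2$ for all $i$.

This gives $|E(x)-E(z)|\le Hr^2\le0.01$ and

$$\Big|x_ib_i-z_i\sum_jc_{ij}z_j\Big|\le2Hr^2\le0.02.$$

The Hessian condition gives $x_ib_i\le\delta$. The odd integer $z_i\sum_jc_{ij}z_j$ is therefore at most $-1$, so $z$ is stable. The diagonal Hessian entries are at least $0.98$, and each off-diagonal absolute row sum is at most $0.01$. □

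We can now combine the lemmas.

*Proof of Theorem 1.* Construction 1 runs in polynomial time. It has the required $Z$, and $\|C\|_F=O^*(\tau^2)\le1/n$.

Let $X=\chi(\xi)$ be a $\tau^7$-SOSP. By the chain rule and Lemma 3, $\xi$ is an $O^*(\tau)$-SOSP of $\psi$. The quadratic form $q$ has Hessian at least $\Omega(1/N)I$. So (9) implies that $(Y,B',\Xi)=O^*(\tau)$ and that $\theta$ is an $O^*(\tau)$-SOSP of $E(\cos\theta)$. Lemma 4 gives a stable vector $z$ with

$$|h(X)-h_1-\tau^6E(z)|\le\tau^6/10,\qquad \nabla^2\psi(\xi)\succ0. \tag{10}$$

Since $A=\Sigma D+O^*(\tau)$, we also have

$$z_iX(2i-1,2i-1)\ge0.9\,\sigma_0\qquad\text{for all }i. \tag{11}$$

For (a), start from an unweighted graph, so that $H$ and $1/\tau$ are polynomial in $n$. A global minimizer satisfies (10). Conversely, (9) can be evaluated at $Y=B'=0$, $\Xi=0$ and any $\theta\in\{0,\pi\}^N$. Together these give

$$\Big|\min h-h_1-\tau^6\min_zE(z)\Big|\le\tau^6/10.$$

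An estimate of $\min h$ within $\tau^6/4$ therefore determines the integer $\min_zE(z)$.

For (b), set $\varepsilon=\tau^7$, which has polynomial bit length. By (11), the signs of $N$ entries of any $\varepsilon$-SOSP solve Local-Max-Cut. Every local minimizer is an $\varepsilon$-SOSP, and an entrywise error of $\sigma_0/2$ does not change these signs. This proves both hardness claims.

Membership in PLS follows by the standard discretization. Assume $\varepsilon\le1$. The set $\{h\le h(0)\}$ lies in a ball of radius $2^{\mathrm{poly}}$. Within unit distance of that ball, the first three derivatives of $h$ are bounded by some $U$ with $2\le U\le2^{\mathrm{poly}}$.

At a rational point of this set that is not an $\varepsilon$-SOSP, either the gradient exceeds $\varepsilon$, or symmetric Gaussian elimination finds a direction of curvature below $-\varepsilon$. A short step then decreases $h$ by at least $(\varepsilon/U)^{O(1)}$. Rounding to a fixed grid with polynomially many bits preserves half of this decrease. This defines a polynomial-time improvement step whose terminal points are $\varepsilon$-SOSPs.

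For (c), let $X$ be stationary with $\nabla^2h(X)\succeq-\tau^7I$. Stationarity gives

$$\nabla^2\psi=\tau^{-6}(\mathrm d\chi)^T\,\nabla^2h\,(\mathrm d\chi).$$

The left side is positive definite by (10), and $\mathrm d\chi$ is a square matrix. Hence $\nabla^2h(X)\succ0$. This proves (c) with $\zeta=\tau^7$. □

## V. The Boundary of Tractability

This section shows that the threshold $\beta=2$ in Theorem 1 is sharp and locates the threshold in the number of columns.

### A. Convex Cases

The following observations are standard.

**Proposition 1.** *If $\beta\ge2\|Z\|$, then $h$ is convex. If $k\ge n$, then (1) has the same value as the convex program*

$$\min_{Y\succeq XX^T}\ \tfrac12\|Y-Z\|_F^2+\tfrac\beta2\operatorname{tr}Y-\langle C,X\rangle.$$

*Proof.* Up to a constant,

$$h=\tfrac12\|X^TX\|_F^2+\operatorname{tr}\big(X^T(\tfrac\beta2I-Z)X\big)-\langle C,X\rangle.$$

The first term is half the fourth power of a Schatten norm, so it is convex. This proves the first claim.

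For fixed $Y$, the feasible matrices are $X=Y^{1/2}R$ with $\|R\|\le1$. If $k\ge n$, the singular value decomposition gives a maximizer of $\langle Y^{1/2}C,R\rangle$ with $RR^T=I$. For this choice $XX^T=Y$. □

### B. One Column Fewer

**Theorem 2.** *Fix rationals $\beta\in[0,2)$ and $\lambda_0\in(\beta/2,1)$. It is NP-hard to approximate $\min h$ within a tolerance given in binary, even if $k=n-1$ and $Z$ has rank $k$ with nonzero eigenvalues in $[\lambda_0,1]$.*

We use (2) with a single extra row. Index coordinates by $0,\dots,k-1$. Set $b_i=2i$ and $\Gamma_0=\operatorname{diag}(b_i)$. For a unit vector $v$, put $p_i=v_i^2$ and

$$\mathcal N(v)=\|(I-vv^T)\Gamma_0\|_*.$$

The next lemma says that $\mathcal N$, corrected by a diagonal quadratic form, fixes all the magnitudes $|v_i|$ and leaves the signs free.

**Lemma 5.** *In time polynomial in $k$, one can compute a positive rational probability vector $p^*$, a rational vector $\alpha$, and a rational $\nu>0$ such that*

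$$\mathcal N(v)-\langle \alpha,p\rangle\le(k-1)^2-\nu\|p-p^*\|_1^2$$

*for every unit vector $v$, with equality when $p=p^*$.*

*Proof.* Let $\phi_i(t)=t^2/(t^2+b_i^2)$ and $y_p(t)=\sum_ip_i\phi_i(t)$. The matrix determinant lemma gives

$$\det\big(I+t^{-2}\Gamma_0(I-vv^T)\Gamma_0\big)=y_p(t)\prod_i(1+b_i^2/t^2).$$

Since $\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s$ for $s\ge0$, we obtain

$$\mathcal N(v)=\sum_ib_i+\frac1\pi\int_0^\infty\log y_p(t)\,dt. \tag{12}$$

Put $s_j=2j-1$ for $1\le j\le k-1$. Define $p^*$ by the partial fraction expansion

$$\sum_i\frac{p_i^*}{t^2+b_i^2}=\frac{\prod_j(t^2+s_j^2)}{\prod_i(t^2+b_i^2)}.$$

The $s_j$ interlace the $b_i$, so every $p_i^*$ is positive. Comparing leading coefficients gives $\sum_ip_i^*=1$. By (12), $\mathcal N(v)=\sum_js_j=(k-1)^2$ when $p=p^*$.

Next expand

$$\frac{\phi_i(t)}{y_{p^*}(t)}-1=\frac{\prod_{l\ne i}(t^2+b_l^2)}{\prod_j(t^2+s_j^2)}-1=\sum_j\frac{r_{ij}}{t^2+s_j^2},$$

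where the $r_{ij}$ are rational. Define

$$\alpha_i=\frac1\pi\int_0^\infty\Big(\frac{\phi_i}{y_{p^*}}-1\Big)dt=\sum_j\frac{r_{ij}}{2s_j}.$$

Then $\langle \alpha,p^*\rangle=0$.

For $y,y'\in(0,1]$ we have $\log y\le\log y'+(y-y')/y'-(y-y')^2/2$. Apply this in (12), and write $u=p-p^*$. Using $\sum_iu_i=0$, we get

$$\begin{aligned}\mathcal N(v)-\langle \alpha,p\rangle&\le(k-1)^2-\frac1{2\pi}\int_0^\infty\Big(\sum_{i\ge1}\frac{u_ib_i^2}{t^2+b_i^2}\Big)^2dt\\&=(k-1)^2-\frac14\sum_{i,j\ge1}\frac{b_ib_j}{b_i+b_j}u_iu_j.\end{aligned}$$

The matrix in the last sum is a Gram matrix of linearly independent functions, so it is positive definite. It is also rational. The reciprocal of the trace of its inverse is thus a computable lower bound on its smallest eigenvalue. Since $\|u\|_1^2\le4k\sum_{i\ge1}u_i^2$, this yields $\nu$. □

*Proof of Theorem 2.* Take an unweighted graph on the $k$ coordinates. Assumption 1 is not needed here. Compute positive rationals $\rho_i$ such that

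$$\big|\rho_i\rho_j\sqrt{p_i^*p_j^*}-1\big|\le1/(10k^2)\qquad\text{for all }i,j.$$

Put $e(v)=\sum_{i<j}c_{ij}\rho_i\rho_jv_iv_j$. This function is $\ell$-Lipschitz on the unit ball, with $\ell=k\max_i\rho_i^2$. Let $\mu=\nu/(10^3\ell^4)$, and define a rational symmetric matrix $W_0$ by

$$v^TW_0v=-\sum_i\alpha_iv_i^2-\mu\,e(v).$$

For a unit vector $v$, let $z=\operatorname{sign}(v)$, breaking ties arbitrarily. Put $v_i^*=z_i\sqrt{p_i^*}$ and $d=\|p-p^*\|_1$. Then $\|v-v^*\|\le\sqrt d$ and $|e(v^*)-E(z)|\le0.05$.

We also have $\mu\ell\sqrt d-\nu d^2\le\mu/10$. This follows by considering separately $d\le1/(100\ell^2)$ and $d>1/(100\ell^2)$. Lemma 5 now gives

$$\Big|\max_{\|v\|=1}\big(v^TW_0v+\mathcal N(v)\big)-(k-1)^2+\mu\min_zE(z)\Big|\le0.15\,\mu. \tag{13}$$

Fix a rational $w\in(1,1/\lambda_0)$. Choose a rational $\kappa\in(0,1]$ of polynomial bit length such that $W=wI+\kappa W_0$ has spectrum in $[1,1/\lambda_0]$. Use (2) with

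$$\Lambda=W^{-1},\qquad J=e_0^T,\qquad \Gamma=\kappa\Gamma_0.$$

The column of $\Gamma_0$ with index $0$ vanishes. Given $Qe_0=v$, the other columns of $Q$ range over all orthonormal bases of $v^\perp$. Hence

$$\max_{Q:\,Qe_0=v}\Phi(Q)=w+\kappa\big(v^TW_0v+\mathcal N(v)\big).$$

Choose $\tau$, with polynomial bit length, so that the error in Lemma 1(ii) is at most $\tau^4\kappa\mu/100$. By (13), an estimate of $\min h$ within $\tau^4\kappa\mu/10$ determines $\min_zE(z)$.

Only the factor $\Sigma^{-1}$ in $C$ may be irrational. All minimizers have norm $O^*(1)$, both before and after a small change of $C$. Computing $C$ to polynomially many bits therefore changes $\min h$ by less than $\tau^4\kappa\mu/100$, which preserves the gap. □

## VI. Consequences for CR-ADMM

### A. Exact Minimization in the $x$-Step

**Corollary 1.** *Fix a rational $\beta\in(0,2)$. Over matrices $Z$ with $\|Z\|\le1$ and arbitrary $(Y,\gamma)$, solving the exact ADMM step*

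$$\min_X\ f(X)+\langle\gamma,X-Y\rangle+\tfrac\beta2\|X-Y\|_F^2$$

*to inverse-polynomial accuracy in value is NP-hard. Finding an $\varepsilon$-SOSP of this subproblem, with $\varepsilon$ in binary, is PLS-complete.*

*Proof.* Take $\gamma=0$ and $Y=C/\beta$ in Theorem 1. The proof of membership in PLS applies to every instance of (1). □

The parameter range of [1] cannot avoid this difficulty by making the subproblem convex. For convex $g$ we have $\nabla^2(f+g)\succeq-2\|Z\|I$. Whenever a saddle point exists, the condition $\beta<\zeta$ therefore forces $\beta<2\|Z\|$.

The hard pairs $(Z,\beta)$ also lie inside that range, already for $g=0$. A stationary point of $f$ with $XX^T\ne Z$ has a unit null vector $v$. It also has a unit eigenvector $u$ of $Z$, orthogonal to its columns, with eigenvalue at least $\lambda_0$. The curvature along $uv^T$ is at most $-2\lambda_0<-\beta$. So $f$ is $\zeta$-strict saddle for some $\zeta>\beta$.

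### B. Stronger Guarantees for the Output

**Corollary 2.** *Consider $f+g$ with $g$ linear, under the promise that the sum is $\zeta$-strict saddle.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a point within $\varepsilon$ of the globally minimal value in time polynomial in the input size, $1/\zeta$ and $1/\varepsilon$.*

*(ii) Unless all of PLS is solvable in polynomial time, no algorithm finds an $\varepsilon$-SOSP in time polynomial in the input size, $\log(1/\zeta)$ and $\log(1/\varepsilon)$.*

*Proof.* Apply Theorem 1 with $\beta=0$. □

These instances satisfy Assumptions 1, 3 and 4 of [1], with $2L_g=0<\zeta$. The Hessian of $f$ is Lipschitz on bounded sets, which is the form of Assumption 2 used for this loss in Section VI of [1]. Part (ii) rules out any variant of CR-ADMM with polynomial-time iterations and a global linear rate whose constants are polynomial in the input size and $\log(1/\zeta)$.

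## VII. Conclusion

A small linear term turns symmetric matrix factorization into a problem that is strongly NP-hard globally and PLS-complete locally, even for well-conditioned data of exact rank. The same holds for its proximal subproblem at every fixed rational penalty below the convexity threshold. Global minimization remains NP-hard with one column fewer than the exact convex reformulation requires.

These results justify replacing the exact ADMM step by a tractable model. They also show that, under standard complexity assumptions, the guarantee of CR-ADMM cannot be made global or polylogarithmic in the accuracy. We have not determined the best polynomial exponent in $1/\varepsilon$, or whether the case $k=n-1$ is strongly NP-hard.

## References

[1] Z. Shi and A. Eryilmaz. Cubic regularized ADMM with convergence to a local minimum in non-convex optimization. In *Allerton Conference on Communication, Control, and Computing*, 2019.

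[2] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

[3] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *arXiv:1703.00887*, 2017.

[4] X. Li, J. Lu, R. Arora, J. Haupt, H. Liu, Z. Wang, and T. Zhao. Symmetry, saddle points, and global optimization landscape of nonconvex matrix factorization. *arXiv:1612.09296*.

[5] Q. Li, Z. Zhu, and G. Tang. Geometry of factored nuclear norm regularization. *arXiv:1704.01265*, 2017.

[6] Y. Hsia, R.-L. Sheu, and Y.-X. Yuan. Theory and application of $p$-regularized subproblems for $p>2$. *Optimization Methods and Software*, 32, 2017.

[7] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4):1149–1165, 2011.

[8] A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. *arXiv:2610.21874*, 2026.

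[9] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, and I. Panageas. The computational complexity of finding second-order stationary points. In *ICML*, 2024.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.

[11] M. T. Chu and N. T. Trendafilov. On a differential equation approach to the weighted orthogonal Procrustes problem. *Statistics and Computing*, 8:125–133, 1998.

[12] Z. Lai, L.-H. Lim, and T. Tang. Stiefel optimization is NP-hard. arXiv preprint, 2025.

[13] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91, 1991.

[14] J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35(5):1070–1097, 2006.

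[15] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15(2):318–334, 1973.

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[17] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

[18] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.
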